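# Truthful Mechanism Design for Explicit Packing Programs in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract** The scheme of Lavi and Swamy (2011) turns LP-based approximation algorithms into mechanisms that are truthful in expectation. Its decomposition step has been accelerated several times, but its truthfulness still rests on an exact optimum of the linear program. We remove this dependence. Consider an explicit packing program whose public constraint matrix has $N$ nonzero entries, and agents with private nonnegative linear valuations. We construct a fractional mechanism that is exactly truthful in expectation and obtains a $1-\varepsilon$ fraction of the optimal welfare in expectation. With unit-cost real arithmetic, it computes the allocation and all payments in expected work $\tilde O(N/\varepsilon)$ and expected parallel depth $\tilde O(1/\varepsilon)$. Up to logarithmic factors, these are the bounds of the best known parallel solver that ignores incentives. Given an algorithm that verifies an integrality gap of $\alpha$, another $\tilde O(\alpha/\varepsilon^4)$ calls to it yield an integral mechanism with welfare fraction $(1-\varepsilon)/\alpha$. No agent ever pays more than her reported value, and payments are nonnegative in expectation. In the integral mechanism they can be made nonnegative in every realization at the cost of $\tilde O(N/\varepsilon)$ further work per winner.

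**Keywords** algorithmic game theory · convex decomposition · linear programming · mechanism design · parallel algorithms

## 1 Introduction

A market designer who allocates scarce resources needs a good allocation, and she needs the participants to tell her what the resources are worth. The Vickrey–Clarke–Groves (VCG) mechanism provides both if welfare can be maximized exactly. Its incentive guarantee generally fails when the optimum is replaced by an approximation (Nisan and Ronen 2007).

This conflict is usually studied for NP-hard problems, but in large markets it already arises for linear programs (LPs). A packing LP can be approximated in time nearly linear in its size and in polylogarithmic parallel time. No comparable exact algorithm is known, and exact solution is P-complete (Trevisan and Xhafa 1998). We show that exact truthfulness in expectation is nevertheless available at the cost of approximate optimization.

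### 1.1 Related Work

A *maximal-in-distributional-range* mechanism fixes a set of lotteries before seeing the bids and selects one of largest reported welfare. With VCG prices it is truthful in expectation (Dobzinski and Dughmi 2009). Lavi and Swamy (2011) build such mechanisms for packing problems. They solve the LP relaxation exactly, solve one more LP for each price, and write a scaled optimum as a convex combination of integral points by the method of Carr and Vempala (2000).

Kraft et al (2014) and Bichler et al (2017) set out to make this scheme fast enough for real markets. Their closest point method decomposes a point with $n$ positive coordinates using $O(n^2\varepsilon^{-2})$ calls to an approximation algorithm. Elbassioni et al (2016) need $O(n\varepsilon^{-2}\log n)$ calls. For exact truthfulness, both methods must be handed an exact LP optimum.

Elbassioni et al identify the LP as the other bottleneck of the scheme. Refining a construction of Dughmi et al (2011b), they replace the exact solver by an approximation scheme. The resulting mechanism is truthful only up to a factor $1-\varepsilon$. With $I$ agents it needs LP solutions of relative error $\Theta(\varepsilon^5/I^4)$, and they ask whether this dependence can be improved. Dughmi and Roughgarden (2014) obtain exact truthfulness from approximation schemes for 0-1 packing problems, with polynomial overhead. Dughmi et al (2011a) define a range by a convex program, solve it by the ellipsoid method, and sample exactly from an optimum known only through successive approximations. We follow the same general plan.

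Without incentives, fast packing solvers go back to Luby and Nisan (1993). Allen-Zhu and Orecchia (2019) achieve sequential time $\tilde O(N/\varepsilon)$. Diakonikolas and Kornowski (2026) achieve this work in depth $\tilde O(1/\varepsilon)$, and report an independent result of the same kind. These solvers return some nearly optimal point, with no guarantee that it is optimal in a range fixed in advance.

Our solver is an instance of the mirror-prox method of Nemirovski (2004). Linear convergence of such methods on regularized games is known (Cen et al 2021; Cohen et al 2021; Jambulapati et al 2022). Those rates depend on a norm of the matrix relative to the regularizer. For a multiplicative approximation of a general packing LP, this ratio can be polynomially large.

### 1.2 Contribution

Our main result is Theorem 1. For every explicit packing LP with a public matrix, it gives a fractional mechanism that is exactly truthful in expectation and loses only an $O(\varepsilon)$ fraction of the welfare. Its expected work is $O(N\varepsilon^{-1}\log^5(N/\varepsilon))$ real operations, including all payments. The bound does not depend on the number of agents or on the magnitudes of bids and coefficients. To our knowledge, no truthful mechanism for general packing LPs with nearly linear work or polylogarithmic depth was known for any small fixed welfare loss.

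The theorem also covers integral outcomes. Suppose that $\varepsilon$ is fixed, that $\alpha$ is at most polylogarithmic, and that the integrality gap verifier runs in nearly linear time. Then the entire scheme runs in nearly linear expected time. Section 5 applies this to multi-unit combinatorial auctions with bundles of bounded size, where even the desired bundles may be private.

The proof rests on two constructions. The first is a range that is independent of the bids, lies inside the packing polytope, and nearly dominates all of it. The second is a deterministic algorithm that finds the optimum of this range to accuracy $\delta$ in nearly linear time, with only polylogarithmic dependence on $1/\delta$. That dependence lets us remove the remaining error by sampling. The sampling, rounding and payment steps adapt known techniques, which we credit where they are used.

There is one trade-off. The payment rule that prices all agents at once is due to Babaioff et al (2013), and it pays each agent a rebate with probability $\varepsilon$. If payments must always lie between zero and the reported value, as in Lavi and Swamy's scheme, we spend nearly linear work per winner. The depth bound is unaffected.

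## 2 Setting

Outcomes are points of the packing polytope
$$X=\{x\in\mathbb R^n_{\ge0}\mid Ax\le \mathbf 1\},\qquad A\in[0,1]^{m\times n}.$$
The matrix $A$ is public and is given by a list of its $N$ nonzero entries. We assume that no row is zero and that every column contains an entry equal to $1$. Hence $m,n\le N$, $X\subseteq[0,1]^n$, and all unit vectors lie in $X$. For divisible goods this form is reached by scaling rows and columns. For a 0-1 program we scale the rows, delete variables that cannot equal $1$, and add the rows $x_k\le1$.

The columns are partitioned among the agents. We write $x^i$ for the block of $x$ belonging to agent $i$, and $x^{-i}$ for the rest. Agent $i$ has a private vector $v^i\ge0$ and values the outcome $x$ at $v^i\cdot x^i$. She may bid any vector $b^i\ge0$. A mechanism is *truthful in expectation* if, for all bids of the others, the bid $v^i$ maximizes her expected value minus her expected payment. Let $\mathrm{OPT}(v)=\max_{x\in X}v\cdot x$.

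### 2.1 Prerequisites

For integral outcomes we assume an *$\alpha$-integrality gap verifier*, where $\alpha\ge1$ is known. This is an algorithm $\mathcal A$ that maps each $c\in\mathbb R^n_{\ge0}$ to a point of $X\cap\{0,1\}^n$ with $\alpha\,c\cdot\mathcal A(c)\ge\mathrm{OPT}(c)$.

Arithmetic operations, comparisons, $\exp$, $\ln$ and uniform samples from $[0,1]$ have unit cost. *Work* is the total number of operations and *depth* is the parallel time. The notation $\tilde O$ hides powers of $\log(N/\varepsilon)$.

Throughout, $0<\varepsilon\le1/20$ and
$$\Lambda=6\ln(N/\varepsilon),\qquad \theta=e^{-\Lambda},\qquad \eta=\frac{\varepsilon}{\Lambda+1}.$$
These parameters do not depend on the bids. Since $N/\varepsilon=e^{\Lambda/6}\geq 20$, they satisfy
$$\Lambda\ge17,\qquad N^2\theta\le\varepsilon,\qquad 1400N\Lambda^2\le e^\Lambda,\qquad 216N^2/\eta\le e^\Lambda. \tag{1}$$

## 3 The Mechanism Design Scheme

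The scheme has three steps.

1. Fix a range inside $X$, and let $z(b)$ be its best point for the bids $b$.
2. Draw a feasible outcome whose expectation is exactly $\kappa z(b)$, for a constant $\kappa$ independent of $b$. The point $z(b)$ itself is never computed exactly.
3. Charge random payments whose expectations are given by VCG prices for the range.

The first of our two payment rules rescales the bids at random before these steps. The scheme has the following guarantees.

**Theorem 1** *In the setting of Section 2, the following mechanisms exist. Each is truthful in expectation and never charges an agent more than her reported value for the outcome.*

*(a) A mechanism with outcomes in $X$, nonnegative expected payments, and expected welfare at least $(1-6\varepsilon)\mathrm{OPT}(v)$. It computes the outcome and all payments in expected work $O(N\varepsilon^{-1}\Lambda^5)$ and expected depth $O(\varepsilon^{-1}\Lambda^6)$.*

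*(b) Given an $\alpha$-integrality gap verifier, a mechanism with outcomes in $X\cap\{0,1\}^n$, nonnegative expected payments, and expected welfare at least $(1-10\varepsilon)\mathrm{OPT}(v)/\alpha$. Beyond the cost in (a), it uses $T=O(\alpha\varepsilon^{-4}\Lambda^2)$ verifier calls, expected work $O(nT)$ and expected depth $O(\Lambda T)$.*

*(c) A mechanism as in (b) whose payments are always nonnegative. Its expected work is larger by $O(N\varepsilon^{-1}\Lambda^5)$ times the expected number of agents who receive something. Its depth obeys the bound in (b).*

This section describes the range and the payments. Section 4 implements the second step and completes the proof.

### 3.1 The Range

We add curvature in two places. Each variable passes through a slightly concave function, and the constraints are replaced by a convex penalty. Let
$$h(s)=s\ln s-s,\qquad P=[0,e-\theta]^n,\qquad Q=[\theta,1/\theta]^m.$$
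For $0\le s\le e-\theta$ define
$$\varphi(s)=(1+\eta)s-\eta\bigl(h(s+\theta)-h(\theta)\bigr).$$
Then $\varphi(0)=0$ and $\varphi'(s)=1+\eta-\eta\ln(s+\theta)$. Consequently,
$$1\le\varphi'\le1+\varepsilon,\qquad \varphi''\le-\eta/3,\qquad s\le\varphi(s)\le(1+\varepsilon)s\le3. \tag{2}$$

The penalty of a point $x\in P$ is
$$C(x)=\max_{y\in Q}\sum_{j=1}^m\Bigl(y_j\bigl((Ax)_j-1\bigr)-\eta h(y_j)\Bigr).$$
It is a convex nondecreasing function of $Ax$, and a truncated form of the exponential penalty common in packing solvers. It can be evaluated in work $O(N)$, since the optimal $\ln y_j$ is the point of $[-\Lambda,\Lambda]$ closest to $((Ax)_j-1)/\eta$.

Our range is the set $Z(P)$, where
$$Z(x)_k=e^{-2\varepsilon-C(x)}\varphi(x_k).$$
The penalty acts by shrinking the allocation. For this reason a single range serves bids of every magnitude.

**Lemma 1** *(a) If $x\in P$ and $\lambda=\|Ax\|_\infty$, then $C(x)\ge-\varepsilon$ and $\|AZ(x)\|_\infty\le\lambda e^{1-\lambda}\le1$. In particular, $Z(P)\subseteq X$.*

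*(b) If $x\in X$, then $Z((1-\varepsilon)x)\ge(1-3\varepsilon)x$.*

*Proof* The function $h$ is negative on $(0,1]$. Choosing $y=\theta\mathbf 1$ therefore gives $C(x)\ge-m\theta\ge-\varepsilon$. Choosing instead $y_j=1$ for one row of load $\lambda$, and $\theta$ elsewhere, gives $C(x)\ge\lambda-1-\varepsilon$. By (2),
$$\|AZ(x)\|_\infty\le e^{1-\lambda-\varepsilon}(1+\varepsilon)\lambda\le\lambda e^{1-\lambda}.$$

For (b), all loads of $(1-\varepsilon)x$ are at most $1-\varepsilon$. Each summand in the definition of $C$ is then at most $y_j(-\varepsilon+\eta(1-\ln y_j))\le0$. Thus $Z((1-\varepsilon)x)\ge e^{-2\varepsilon}(1-\varepsilon)x\ge(1-3\varepsilon)x$. □

Optimization over the range reduces to a family of concave problems. For $c\in[0,2]^n$, let
$$F_c(x)=\sum_k c_k\varphi(x_k)-C(x).$$
Every $y\in Q$ satisfies $A^\top y\ge\theta\mathbf 1$, so lowering $x_k$ to zero reduces $C$ by at least $\theta x_k$. By (2), a maximizer of $F_c$ over $P$ must therefore have $x_k=0$ whenever $c_k\le\theta/2$. In the remaining coordinates $F_c$ is strictly concave. Hence it has a unique maximizer, which we denote by $x[c]$.

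**Lemma 2** *Let $b\ge0$ with $\|b\|_\infty=1$, and let $V(x)=\sum_kb_k\varphi(x_k)$.*

*(a) The function $t\mapsto V(x[tb])$ is nondecreasing on $[1/(3n),2]$. For $t,t'$ in this interval,*
$$\|x[tb]-x[t'b]\|_\infty\le e^{\Lambda}\sqrt{|t-t'|}.$$

*(b) The function $b\cdot Z(x)$ has a unique maximizer $x^*$ over $P$. It equals $x[t^*b]$, where $t^*=1/V(x^*)\in[1/(3n),2]$.*

*Proof* Let $x=x[tb]$ and $x'=x[t'b]$. Optimality of $x$ and the bound on $\varphi''$ give
$$F_{tb}(x)-F_{tb}(x')\ge\frac{t\eta}{6}\sum_kb_k(x_k-x'_k)^2.$$
Adding $F_{t'b}(x')-F_{t'b}(x)\ge0$ yields
$$(t-t')\bigl(V(x)-V(x')\bigr)\ge\frac{t\eta}{6}\sum_kb_k(x_k-x'_k)^2.$$
This proves monotonicity. The two points can differ only in coordinates with $b_k>\theta/4$, and $0\le V\le3n$. Hence $(x_k-x'_k)^2\le216n^2|t-t'|/(\eta\theta)$, and (1) completes the proof of (a).

Now let $x^*$ be any maximizer of $b\cdot Z=e^{-2\varepsilon-C}V$. Since $\mathrm{OPT}(b)\ge1$, Lemma 1 implies $V(x^*)\ge b\cdot Z(x^*)\ge1/2$. So $t^*=1/V(x^*)$ lies in the stated interval. The point $x^*$ maximizes $\ln V-C$, whose one-sided directional derivatives at $x^*$ equal those of the concave function $t^*V-C$. Therefore $x^*=x[t^*b]$. By (a), at most one $t$ in the interval satisfies $tV(x[tb])=1$, which proves uniqueness. □

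For $b\ne0$ we define $z(b)=Z(x^*)$, where $x^*$ is the maximizer for $b/\|b\|_\infty$. We set $z(0)=0$. Then $z(b)$ maximizes reported welfare over $Z(P)$, and
$$b\cdot z(b)\ge(1-3\varepsilon)\mathrm{OPT}(b),\qquad z(b)_k>0\ \Longrightarrow\ b_k>\tfrac{\theta}{4}\|b\|_\infty. \tag{3}$$

### 3.2 Payments

Suppose that a procedure returns, for every $b$, a random point $\xi\in X$ with $\mathbb E\,\xi=\kappa z(b)$. Here $\kappa\in(0,1]$ does not depend on $b$.

Fix an agent $i$ and let $W(b)=b\cdot z(b)$. The function $t\mapsto W(tb^i,b^{-i})$ is a maximum of affine functions. It has the subgradient
$$g(t)=b^i\cdot z(tb^i,b^{-i})^i.$$
Thus $g$ is nondecreasing, and the VCG price of agent $i$ for our range is
$$\pi_i(b)=W(0,b^{-i})-b^{-i}\cdot z(b)^{-i}=g(1)-\int_0^1g(t)\,dt\ \ge\ 0.$$
The quantity
$$v^i\cdot z(b)^i-\pi_i(b)=(v^i,b^{-i})\cdot z(b)-W(0,b^{-i}) \tag{4}$$
is maximized by $b^i=v^i$, because $z(v^i,b^{-i})$ is optimal in the range.

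We use two rules. The first is the transformation of Babaioff et al (2013). The second combines Lavi and Swamy's proportional prices with a sampled price integral in the manner of Archer et al (2004). All variables named $U$ are independent and uniform on $[0,1]$.

**Rule A.** Independently for each agent, set $s_i=1$ with probability $1-\varepsilon$, and $s_i=U_i^{1/(1-\varepsilon)}$ otherwise. Draw $\xi$ for the scaled bids $\bar b=(s_ib^i)_i$. Charge agent $i$ the amount $b^i\cdot\xi^i$ if $s_i=1$, and $(1-1/\varepsilon)\,b^i\cdot\xi^i$ otherwise.

**Rule B.** Draw $\xi$ for the bids $b$. For each agent with $\xi^i\ne0$, draw $U$ and $U'$, and charge $b^i\cdot\xi^i$ if $U'g(1)>g(U)$. Charge nothing in all other cases.

**Lemma 3** *Under either rule, the mechanism is truthful in expectation, never charges more than the reported value, and has expected welfare at least $\kappa(1-4\varepsilon)\mathrm{OPT}(v)$. Payments are nonnegative in expectation under Rule A, and always nonnegative under Rule B.*

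*Proof* The bounds on realized payments are immediate. Consider Rule B. If $g(1)=0$, then both the payment and $\pi_i(b)$ are zero. Otherwise the test succeeds with probability $\pi_i(b)/g(1)$, independently of $\xi$. In both cases the expected payment is $\kappa\pi_i(b)$. Truthfulness follows from (4), and the welfare bound from (3).

For Rule A, observe that for $0<a<1$,
$$\Pr(Us_i\le a)=a+\int_a^1\varepsilon(a/u)^{1-\varepsilon}\,du=a^{1-\varepsilon}=\Pr(s_i\le a\mid s_i<1).$$
Condition on the scaling factors of the other agents, and define $g$ using their scaled bids. The expected payment of agent $i$ is then
$$\kappa\,\mathbb E\bigl[g(s_i)-g(Us_i)\bigr]=\kappa\,\mathbb E\bigl[\pi_i(\bar b)/s_i\bigr]\ge0.$$
Her expected utility is therefore
$$\kappa\,\mathbb E\Bigl[\bigl(s_iv^i\cdot z(\bar b)^i-\pi_i(\bar b)\bigr)/s_i\Bigr].$$
By (4), applied to the valuation $s_iv^i$, the bid $b^i=v^i$ maximizes the integrand for every $s_i$.

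Finally, let the bids be truthful and let $x\in X$ be optimal for $v$. Then $v\cdot z(\bar b)\ge\bar b\cdot z(\bar b)\ge(1-3\varepsilon)\,\bar b\cdot x$. The welfare bound follows from $\mathbb E\,s_i\ge1-\varepsilon$. □

## 4 Fast Optimization and Sampling

### 4.1 The Extragradient Method

We first compute $x[c]$ for a given $c\in[0,2]^n$. Columns with $c_k\le\theta/2$ are set to zero and deleted. The algorithm maintains a pair $q=(x,y)\in P\times Q$ of quantities and prices. We describe it in the coordinates
$$u_k=\ln(x_k+\theta)\in[-\Lambda,1],\qquad w_j=\ln y_j\in[-\Lambda,\Lambda].$$
The *load* of row $j$ and the *relative price* of column $k$ are
$$\ell_j=\sum_kA_{jk}e^{u_k},\qquad \rho_k=\frac{(A^\top y)_k}{c_k}.$$
By (1), $0\le\ell_j-(Ax)_j\le\varepsilon$. Set
$$L=40\Lambda,\qquad R=700\Lambda^2,\qquad \tau=\frac1{4R}.$$

For two pairs $q$ and $q'$, define $\mathrm{Step}(q;q')$ by the updates
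$$u_k\leftarrow u_k+\tau\bigl(1+\eta-\eta u_k-\rho'_k\bigr),\qquad w_j\leftarrow w_j+\tau\bigl((Ax')_j-1-\eta w_j\bigr),$$
each followed by clipping to the permitted interval. Primed quantities are evaluated at $q'$. We use the same convention for other accents.

**Algorithm 1:** ClippedExtragradient

> **Input:** matrix $A$, weights $c\in[0,2]^n$, accuracy $\delta\in(0,1)$
> **Output:** an approximation of $x[c]$
> 1. $q\leftarrow(0,\theta\mathbf 1)$
> 2. **repeat** $\lceil(4\Lambda+2\ln(1/\delta))/(\tau\eta)\rceil$ **times:** $\ \hat q\leftarrow\mathrm{Step}(q;q)$; $\ q^+\leftarrow\mathrm{Step}(q;\hat q)$; $\ q\leftarrow q^+$
> 3. **return** the first component of $q$

A step size as large as $\tau$ is safe if loads and relative prices are polylogarithmic. Relative prices can in fact be polynomially large. However, prices change slowly and an overpriced column shrinks exponentially, so it reaches zero before its relative price exceeds $R$. It then stops moving and causes no error. Similarly, an overloaded row raises its price exponentially, which keeps its load below $L$.

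To make this precise, call column $k$ *frozen* at $q$ if $x_k=0$ and $\rho_k\ge4$.

**Lemma 4** *In every iteration of Algorithm 1 the following statements hold.*

*(a) All loads satisfy $\ell_j\le L$, and all columns that are not frozen satisfy $\rho_k\le R$.*

*(b) Frozen columns satisfy $\hat x_k=x_k^+=0$.*

*(c) No coordinate of $(\hat u,\hat w)$ or $(u^+,w^+)$ exceeds the corresponding coordinate of $(u,w)$ by more than $\ln2$.*

*Proof* We maintain the invariants
$$\ell_j\le16+16(w_j+\Lambda)\quad\text{for all }j, \tag{5}$$
$$\rho_k\le16+16L(1-u_k)\quad\text{for all }k\text{ with }x_k>0. \tag{6}$$
They hold initially, since $x=0$ and $\ell_j\le\varepsilon$. Assume that they hold at $q$. As $\Lambda\ge17$, they imply (a).

Before clipping, $\mathrm{Step}(q;q')$ adds to $u_k$ a number in $[-\tau\rho'_k,\ \tau(2-\rho'_k)]$. It adds to $w_j$ a number in $[\tau(\ell'_j-2),\ \tau\ell'_j]$. Clipping only moves these increments toward zero.

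In both steps, $u_k$ therefore grows by at most $2\tau$. Hence
$$\hat\ell_j,\ \ell_j^+\le e^{2\tau}\ell_j\le(1+4\tau)\ell_j\le2\ell_j.$$
It follows that $w_j$ changes by at most $2\tau L\le\ln2$ in either step. This proves (c) and shows that
$$\rho_k/2\le\hat\rho_k,\qquad \rho_k^+\le e^{2\tau L}\rho_k\le(1+4\tau L)\rho_k\le2\rho_k.$$
A frozen column has $\rho_k,\hat\rho_k\ge2$, which proves (b). Every other column has $\hat u_k\ge u_k-\tau R=u_k-1/4$. Thus $\hat\ell_j\ge\ell_j/2$.

We next verify (6) at $q^+$. Only columns with $x_k^+>0$ and $\rho_k^+>16$ need attention. Such a column has $\rho_k>8$ and is not frozen. So $x_k>0$, and (6) applies to it at $q$. Its increment in the second step is at most $\tau(2-\rho_k/2)\le-\tau\rho_k/4$. This increment is not clipped, because it is negative and $x_k^+>0$. Therefore
$$\rho_k^+-\rho_k\le4\tau L\rho_k\le16L(u_k-u_k^+),$$
and (6) is preserved.

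For (5), only rows with $\ell_j^+>16$, and hence $\ell_j>8$, need attention. Columns with $x_k=0$ contribute at most $1$ to $\ell_j$. Every other column satisfies $A_{jk}y_j\le c_k\rho_k\le2R$ and $e^{u_k}\le3$. Thus $7<6nR/y_j$, and (1) gives $y_j<nR\le e^\Lambda/2$. The increment of $w_j$ in the second step lies between $\tau(\ell_j/2-2)\ge\tau\ell_j/4$ and $\ln2$, so it is not clipped. Therefore
$$\ell_j^+-\ell_j\le4\tau\ell_j\le16(w_j^+-w_j),$$
and (5) is preserved. □

These bounds allow us to carry out the mirror-prox analysis in a local norm.

**Lemma 5** *Algorithm 1 returns a point $x\in P$ with $\|x-x[c]\|_\infty\le\delta$. It performs $O(\varepsilon^{-1}\Lambda^3(\Lambda+\log(1/\delta)))$ iterations.*

*Proof* The iteration count follows from $1/(\tau\eta)=O(\Lambda^3/\varepsilon)$. For the error bound, consider
$$\mathcal L(x,y)=y^\top Ax-\sum_kc_k\varphi(x_k)-\sum_j\bigl(y_j+\eta h(y_j)\bigr).$$
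This function is continuous, convex in $x$ and concave in $y$, so it has a saddle point $q^\circ=(x^\circ,y^\circ)$ on $P\times Q$. Since $\max_y\mathcal L(x,y)=-F_c(x)$, we have $x^\circ=x[c]$. Define
$$Bq=(A^\top y,\,-Ax),\qquad \psi(q)=\sum_kc_kh(x_k+\theta)+\sum_jh(y_j),$$
$$H(q)=-\sum_kc_k\varphi(x_k)+\sum_j\bigl(y_j+\eta h(y_j)\bigr).$$
Then $H-\eta\psi$ is affine. Let $D(p,q)=\psi(p)-\psi(q)-\langle\nabla\psi(q),p-q\rangle$, and let $\sigma=\tau/(1-\tau\eta)\le1/(2R)$.

Fix an iteration starting at $q$, and consider the separable convex function
$$J_{q'}(p)=\sigma\langle Bq',p\rangle+\sigma H(p)+D(p,q).$$
Setting its partial derivatives to zero gives the unclipped updates, because $\tau=\sigma/(1+\sigma\eta)$. Hence $\mathrm{Step}(q;q')$ minimizes $J_{q'}$ over $P\times Q$. As $J_{q'}-(1+\sigma\eta)\psi$ is affine, first-order optimality gives
$$J_{\hat q}(q^\circ)\ge J_{\hat q}(q^+)+(1+\sigma\eta)D(q^\circ,q^+),\qquad J_q(q^+)\ge J_q(\hat q)+D(q^+,\hat q).$$
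Adding these inequalities and rearranging yields
$$\begin{aligned}(1+\sigma\eta)D(q^\circ,q^+)\le{}&D(q^\circ,q)-\sigma\bigl[\langle B\hat q,\hat q-q^\circ\rangle+H(\hat q)-H(q^\circ)\bigr]\\&+\sigma\langle B(\hat q-q),\hat q-q^+\rangle-D(\hat q,q)-D(q^+,\hat q).\end{aligned}\tag{7}$$
The square bracket equals $\mathcal L(\hat x,y^\circ)-\mathcal L(x^\circ,\hat y)$ and is nonnegative.

We claim that the second line of (7) is nonpositive. For $d=(d^x,d^y)$, let
$$\|d\|_q^2=\sum_kc_ke^{-u_k}(d^x_k)^2+\sum_je^{-w_j}(d^y_j)^2.$$
This is the Hessian form of $\psi$ at $q$. By Lemma 4(c), the Hessian is at least half as large throughout the convex hull of $q,\hat q,q^+$. Therefore
$$D(\hat q,q)+D(q^+,\hat q)\ge\tfrac14\bigl(\|\hat q-q\|_q^2+\|\hat q-q^+\|_q^2\bigr).$$
For any $f\in\mathbb R^m$ and any $a$ indexed by the columns, the inequality of arithmetic and geometric means gives
$$|f^\top Aa|\le\frac12\sum_{j,k}A_{jk}\bigl(f_j^2e^{u_k-w_j}+a_k^2e^{w_j-u_k}\bigr)=\frac12\sum_j\ell_je^{-w_j}f_j^2+\frac12\sum_k\rho_kc_ke^{-u_k}a_k^2.$$
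Both $\hat x-x$ and $\hat x-x^+$ vanish on frozen columns. Applying this bound to the two bilinear terms and using Lemma 4(a), we obtain
$$\langle B(\hat q-q),\hat q-q^+\rangle\le\frac R2\bigl(\|\hat q-q\|_q^2+\|\hat q-q^+\|_q^2\bigr).$$
The claim follows from $\sigma R/2\le1/4$.

Thus each iteration multiplies $D(q^\circ,q)$ by at most $1/(1+\sigma\eta)=1-\tau\eta$. For $\theta\le s\le e^\Lambda$ we have $s\ln(s/\theta)-s+\theta\le2\Lambda e^\Lambda$. The initial divergence is therefore at most $(2n+m)\,2\Lambda e^\Lambda\le e^{2\Lambda}$, and the final divergence is at most $\delta^2e^{-2\Lambda}$. On the other hand, every column that was not deleted satisfies
$$D(q^\circ,q)\ge\frac{c_k}{6}(x_k-x_k^\circ)^2\ge\frac{\theta}{12}(x_k-x_k^\circ)^2.$$
Hence $|x_k-x_k^\circ|\le\delta$ at termination. □

It remains to locate the multiplier $t^*$ of Lemma 2, which we do by bisection.

**Theorem 2** *For all $b\ge0$ and $\delta\in(0,1)$, a deterministic algorithm computes $z(b)$ to within $\delta$ in every coordinate. It uses $O(\varepsilon^{-1}\Lambda^3(\Lambda+\log(1/\delta))^2)$ iterations, each of work $O(N)$ and depth $O(\Lambda)$.*

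*Proof* We may assume $\|b\|_\infty=1$. Let $\gamma=\delta^2e^{-7\Lambda}$ and start with the interval $[1/(3n),2]$. At its midpoint $t$, compute $x[tb]$ to accuracy $\gamma/(2n)$. By (2), this gives an estimate $\tilde V$ of $V(x[tb])$ with error at most $\gamma$. Keep the lower half of the interval if $t\tilde V\ge1$, and the upper half otherwise.

Suppose that $t\tilde V\ge1$ and $t<t^*$. Lemma 2 gives $1/t\le\tilde V\le1/t^*+\gamma$, so $t^*-t\le4\gamma$. Symmetrically, $t\tilde V<1$ implies $t\le t^*+4\gamma$. Thus $t^*$ always lies within $4\gamma$ of the interval.

After $O(\log(1/\gamma))$ rounds the interval has length at most $\gamma$, and its midpoint satisfies $|t-t^*|\le5\gamma$. By Lemma 2(a), the point $\tilde x$ computed for this midpoint satisfies
$$\|\tilde x-x^*\|_\infty\le\gamma+e^\Lambda\sqrt{5\gamma}\le3e^\Lambda\sqrt\gamma.$$
In the maximum norm, $C$ is $Ne^\Lambda$-Lipschitz. Together with $C\ge-\varepsilon$ and (2), this bounds the Lipschitz constant of $Z$ by $2+3Ne^\Lambda\le e^{2\Lambda}$. The output $Z(\tilde x)$ therefore has error at most $3e^{3\Lambda}\sqrt\gamma\le\delta$. Lemma 5 gives the iteration count. □

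### 4.2 Removing the Error

However small, an error that depends on the bids may reward a false report. We remove it by the randomized telescoping sum of Rhee and Glynn (2015). The error falls so quickly that the estimator is feasible in every realization.

**Lemma 6** *For every $b\ge0$, one can draw a point $\xi\in X$ with $\mathbb E\,\xi=z(b)/(1+2\varepsilon)$ using an expected number of $O(\varepsilon^{-1}\Lambda^5)$ iterations.*

*Proof* Let $z^{(-1)}=0$ and $\delta_r=4^{-r}\varepsilon/n$. For $r\ge0$, define $z^{(r)}$ as follows: compute $z(b)$ to accuracy $\delta_r/2$, subtract $\delta_r/2$ from each coordinate, and take the coordinatewise maximum with $z^{(r-1)}$. This deterministic sequence is nonnegative and nondecreasing, and it satisfies $0\le z(b)-z^{(r)}\le\delta_r\mathbf 1$.

Draw $r\ge1$ with probability $2^{-r}$ and return
$$\xi=\frac{z^{(0)}+2^r\bigl(z^{(r)}-z^{(r-1)}\bigr)}{1+2\varepsilon}.$$
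The expectation telescopes to $z(b)/(1+2\varepsilon)$. Each coordinate of $2^r(z^{(r)}-z^{(r-1)})$ lies between $0$ and $2^r\delta_{r-1}\le2\varepsilon/n$. Since $z^{(0)}\in X$, it follows that $\xi\in X$. By Theorem 2, the expected number of iterations is
$$\sum_{r\ge1}2^{-r}(r+1)\,O\bigl(\varepsilon^{-1}\Lambda^3(\Lambda+r)^2\bigr)=O(\varepsilon^{-1}\Lambda^5).\qquad\square$$

### 4.3 Drawing an Integral Outcome

Any of the earlier decomposition techniques could now be applied to $\xi$, but their bounds on the number of verifier calls are at least linear in its support. To avoid this, we first round to a coarse grid and then use multiplicative weights, as in Young (1995) and Elbassioni et al (2016). The rare infeasible roundings are accounted for by importance sampling in the style of Karp and Luby (1983). The resulting small residue is covered by unit vectors, as in the closest point method of Bichler et al (2017).

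Let $K=\lceil8\Lambda/\varepsilon^2\rceil$ and $T=\lceil\alpha K\Lambda/\varepsilon^2\rceil$.

**Lemma 7** *Given $x\in X$, one can draw a point of $X\cap\{0,1\}^n$ with expectation exactly $\frac{(1-\varepsilon)^3}{(1+\varepsilon)\alpha}\,x$. This takes at most $T$ verifier calls, expected work $O(N+nT)$ and expected depth $O(\Lambda T)$.*

*Proof* Let $\mu=Kx/(1+\varepsilon)$, and draw independent Poisson variables $Y_k$ with means $\mu_k$. Set $a=Y/K$ if this point lies in $X$, and $a=0$ otherwise.

Next choose a row $j$ uniformly, and draw independent Poisson variables $Y'_k$ with means $\mu_k(1+\varepsilon A_{jk})$. The likelihood ratio of $Y'$ with respect to $Y$ at a vector $\nu$ is
$$\Gamma(\nu)=\frac1m\sum_{j=1}^me^{-\varepsilon(A\mu)_j}\prod_k(1+\varepsilon A_{jk})^{\nu_k}.$$
Set $a'=Y'/(K\,\Gamma(Y'))$ if $Y'/K\notin X$, and $a'=0$ otherwise. Then
$$\mathbb E(a+a')=\mathbb E\,Y/K=x/(1+\varepsilon).$$

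The residue $a'$ is always small. Suppose that $\lambda=\|AY'\|_\infty/K>1$. We have $1+\varepsilon A_{jk}\ge(1+\varepsilon)^{A_{jk}}$ and $(A\mu)_j\le\lambda K/(1+\varepsilon)$. The summand of a row attaining $\lambda$ therefore gives
$$m\,\Gamma(Y')\ge\exp\Bigl(\lambda K\bigl(\ln(1+\varepsilon)-\tfrac{\varepsilon}{1+\varepsilon}\bigr)\Bigr)\ge e^{\lambda K\varepsilon^2/8}\ge e^{\lambda\Lambda}.$$
Every column contains a $1$, so $Y'_k/K\le\lambda$. Hence $\|a'\|_1\le nm\lambda e^{-\lambda\Lambda}\le nm\theta\le\varepsilon$.

We now cover $a$. Let $S$ be its support, so that $Ka_k\ge1$ for $k\in S$. Start with weights $\omega_k=1$ on $S$. In round $t=1,\dots,T$, call $\mathcal A$ with objective $\omega_k/a_k$ on $S$ and zero elsewhere. Let $\chi(t)$ be the answer restricted to $S$, and multiply each $\omega_k$ by $(1-\varepsilon)^{\chi(t)_k/(Ka_k)}$.

Because $a\in X$, the answer satisfies $\alpha\sum_{k\in S}\omega_k\chi(t)_k/a_k\ge\sum_{k\in S}\omega_k$. Since $(1-\varepsilon)^s\le1-\varepsilon s$ on $[0,1]$, each round multiplies the total weight by at most $1-\varepsilon/(\alpha K)$. Let $\bar\chi$ be the average of the $T$ answers. For each $k\in S$,
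$$(1-\varepsilon)^{T\bar\chi_k/(Ka_k)}\le n\,e^{-\varepsilon T/(\alpha K)}\le e^{-(1-\varepsilon)\varepsilon T/(\alpha K)},$$
where we used $\ln n\le\Lambda\le\varepsilon^2T/(\alpha K)$. As $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$, it follows that $\bar\chi_k\ge(1-\varepsilon)^2a_k/\alpha$.

The output is chosen as follows.

- With probability $1-\varepsilon$, choose $t$ uniformly and keep each coordinate $k\in S$ of $\chi(t)$ with probability $(1-\varepsilon)^2a_k/(\alpha\bar\chi_k)$.
- With probability $(1-\varepsilon)^3a'_k/\alpha$, return the $k$th unit vector. These probabilities sum to at most $\varepsilon$.
- With the remaining probability, return zero.

The output is feasible, and its conditional expectation is $(1-\varepsilon)^3(a+a')/\alpha$. This gives the claimed expectation. The Poisson samples take expected work $O(nK)$ and expected depth $O(K\Lambda)$. Evaluating $\Gamma$ takes work $O(N)$ and each round takes work $O(n)$, both in depth $O(\Lambda)$. □

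*Proof of Theorem 1* For (a), combine Lemma 6 with Rule A and apply Lemma 3 with $\kappa=1/(1+2\varepsilon)$. For (b), also pass the point from Lemma 6 through Lemma 7. Then
$$\kappa=\frac{(1-\varepsilon)^3}{(1+\varepsilon)(1+2\varepsilon)\alpha}\ge\frac{1-6\varepsilon}{\alpha}.$$

For (c), use the same sampler with Rule B. It remains to bound the cost of deciding whether $U'g(1)>g(U)$ for an agent with $\xi^i\ne0$. Normalize $\|b\|_\infty=1$. In round $r=0,1,\dots$, compute $g(1)$ and $g(U)$ to within $2^{-r}\theta^3$ by Theorem 2, and stop once the sign of $U'g(1)-g(U)$ is certain. Round $r$ costs $O(\varepsilon^{-1}\Lambda^3(\Lambda+r)^2)$ iterations.

Round $r$ is inconclusive only if $|U'g(1)-g(U)|\le4\cdot2^{-r}\theta^3$. This event is independent of $\xi$ and has probability at most $8\cdot2^{-r}\theta^3/g(1)$. Since $\xi$ is integral, (3) gives
$$\Pr(\xi^i\ne0)\le\|z(b)^i\|_1\le4g(1)/\theta.$$
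Hence round $r+1$ is executed for agent $i$ with probability at most $32\cdot2^{-r}\theta^2$. Summed over at most $n$ agents, all rounds after round zero cost $O(\varepsilon^{-1}\Lambda^5)$ iterations in expectation. Round zero costs $O(\varepsilon^{-1}\Lambda^5)$ iterations per winner, and the winners are processed in parallel. □

## 5 Application to Combinatorial Auctions

Bichler et al (2017) study a multi-unit combinatorial auction in which carriers bid for small bundles of loading dock reservations. Here Theorem 1 cannot simply be applied to the submitted bundles. If the bids determined the columns of $A$, they would also determine the range. We show that private bundles can be handled when their size is bounded.

There are $I$ bidders, $M$ items with positive integral supplies, and a public bound $d$ on the bundle size. Bidder $i$ has a private XOR list of distinct nonempty bundles $S$ of at most $d$ items, with values $\beta_{i,S}\ge0$. Her value $v_i(S)$ for an arbitrary bundle is the largest value of a listed subset, or zero if there is none. She may report any such list. Let $N_0$ be $I+M$ plus the total size of the reported bundles.

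We fix the range using the LP with a column $(i,S)$ for *every* bidder and *every* bundle with $1\le|S|\le d$. Its rows are the supply constraints and the constraints $\sum_Sx_{i,S}\le1$. A slight discount on larger bundles will ensure that unlisted columns never need to be examined.

**Theorem 3** *For XOR bids on private bundles of at most $d$ items, there is an auction that is truthful in expectation and obtains at least a $(1-12\varepsilon)/(d+1)$ fraction of the optimal welfare in expectation. Its expected work, including all payments, is $N_0\,(d\,\varepsilon^{-1}\log N_0)^{O(1)}$. No bidder pays more than her reported value, and expected payments are nonnegative.*

*Proof* We first recall that the greedy algorithm verifies a gap of $d+1$. It scans the columns of positive weight in decreasing order and accepts each one that fits. Give each saturated row a price per unit equal to the least weight of an accepted column in it, and give all other rows price zero. An accepted column is covered by its bidder's row. A rejected column is covered by the row that blocked it. So the prices are dual feasible. Each accepted column lies in at most $d+1$ rows, so the dual objective is at most $d+1$ times the greedy value.

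Let $\varepsilon'=\varepsilon/d$ and $f_S=(1+\varepsilon')^{-2|S|}\ge1-2\varepsilon$. Run the mechanism of Theorem 1(b) on the full LP with accuracy $\varepsilon'$ and bids $b_{i,S}=f_Sv_i(S)$, formed from the reported lists. Deliver an awarded bundle $S$ only with probability $f_S$. In Rule A, replace $b^i\cdot\xi^i$ by the reported value of the delivered bundle, which has the same conditional expectation.

For a truthful bidder, $b_{i,S}$ is exactly her expected value for being awarded column $(i,S)$. Truthfulness and the payment guarantees therefore follow from Theorem 1. The welfare fraction is at least $(1-10\varepsilon')(1-2\varepsilon)/(d+1)\ge(1-12\varepsilon)/(d+1)$.

For the running time, define $\tilde b_{i,S}=f_S\beta_{i,S}$ on listed columns and $\tilde b_{i,S}=0$ elsewhere. Then $\tilde b\le b$. We claim that $z(\tilde b)=z(b)$, which is trivial for $b=0$.

Otherwise, let $x^*$ maximize $b\cdot Z$, and let $\lambda=\|Ax^*\|_\infty$. Lemma 1 gives $\lambda e^{1-\lambda}\ge1-3\varepsilon'>2/e$. Hence $\lambda<2$, and no coordinate of $x^*$ is at its upper bound $e-\theta$.

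Suppose that $x^*_{i,S}>0$ for a column with $b_{i,S}>\tilde b_{i,S}$. Then $v_i(S)$ is positive and is attained by a listed proper subset $S'$ of $S$. Therefore $b_{i,S'}\ge(1+\varepsilon')^2b_{i,S}$. Moving a small amount from $x^*_{i,S}$ to $x^*_{i,S'}$ increases no entry of $Ax^*$, so it does not increase $C$. By (2), it strictly increases $\sum_kb_k\varphi(x^*_k)$. This contradicts the optimality of $x^*$.

Thus $b$ and $\tilde b$ agree on the support of $z(b)$. For every point $z$ of the range,
$$\tilde b\cdot z(b)=b\cdot z(b)\ge b\cdot z\ge\tilde b\cdot z,$$
and the claim follows from the uniqueness in Lemma 2. The same argument applies after the lists are scaled by Rule A.

We may therefore run all algorithms on $\tilde b$. They touch only the rows and the listed columns. An iteration of Algorithm 1 then costs $O(N_0)$, and a round of Lemma 7, including its greedy call, costs $O(N_0\log N_0)$. The full LP has at most $(d+1)I(M+1)^d$ nonzero entries, so $\Lambda=O(d\log(N_0/\varepsilon))$. The expected number of iterations and the number of rounds are polynomial in $d$, $\Lambda$ and $1/\varepsilon$, which proves the bound. □

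Two questions remain open. We do not know whether payments that always lie between zero and the reported value can be computed for all agents in nearly linear total work at the same welfare guarantee. We also do not know whether a comparable speedup is possible when bundles have unbounded size and the LP is accessible only through demand queries.

## References

Allen-Zhu Z, Orecchia L (2019) Nearly linear-time packing and covering LP solvers. Mathematical Programming 175:307–353

Archer A, Papadimitriou C, Talwar K, Tardos É (2004) An approximate truthful mechanism for combinatorial auctions with single parameter agents. Internet Mathematics 1(2):129–150

Babaioff M, Kleinberg R, Slivkins A (2013) Multi-parameter mechanisms with implicit payment computation. In: ACM Conference on Electronic Commerce. arXiv:1302.4138

Bichler M, Fadaei S, Kraft D (2017) Fast convex decomposition for algorithmic mechanism design. Manuscript, Technical University of Munich

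Carr R, Vempala S (2000) Randomized metarounding. In: ACM Symposium on Theory of Computing, pp 58–62

Cen S, Wei Y, Chi Y (2021) Fast policy extragradient methods for competitive games with entropy regularization. In: Advances in Neural Information Processing Systems

Cohen MB, Sidford A, Tian K (2021) Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. In: Innovations in Theoretical Computer Science

Diakonikolas J, Kornowski G (2026) Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805

Dobzinski S, Dughmi S (2009) On the power of randomization in algorithmic mechanism design. In: IEEE Symposium on Foundations of Computer Science, pp 505–514

Dughmi S, Roughgarden T (2014) Black-box randomized reductions in algorithmic mechanism design. SIAM Journal on Computing 43(1):312–336

Dughmi S, Roughgarden T, Yan Q (2011a) From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In: ACM Symposium on Theory of Computing. arXiv:1103.0040

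Dughmi S, Roughgarden T, Vondrák J, Yan Q (2011b) An approximately truthful-in-expectation mechanism for combinatorial auctions using value queries. arXiv:1109.1053

Elbassioni K, Mehlhorn K, Ramezani F (2016) Towards more practical linear programming-based techniques for algorithmic mechanism design. Theory of Computing Systems 59(4):641–663

Jambulapati A, Jin Y, Sidford A, Tian K (2022) Regularized box-simplex games and dynamic decremental bipartite matching. In: International Colloquium on Automata, Languages, and Programming

Karp RM, Luby M (1983) Monte-Carlo algorithms for enumeration and reliability problems. In: IEEE Symposium on Foundations of Computer Science

Kraft D, Fadaei S, Bichler M (2014) Fast convex decomposition for truthful social welfare approximation. In: Web and Internet Economics, pp 120–132

Lavi R, Swamy C (2011) Truthful and near-optimal mechanism design via linear programming. Journal of the ACM 58(6):25

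Luby M, Nisan N (1993) A parallel approximation algorithm for positive linear programming. In: ACM Symposium on Theory of Computing

Nemirovski A (2004) Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM Journal on Optimization 15(1):229–251

Nisan N, Ronen A (2007) Computationally feasible VCG mechanisms. Journal of Artificial Intelligence Research 29:19–47

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. Operations Research 63(5):1026–1043

Trevisan L, Xhafa F (1998) The parallel complexity of positive linear programming. Parallel Processing Letters 8(4):527–533

Young NE (1995) Randomized rounding without solving the linear program. In: ACM-SIAM Symposium on Discrete Algorithms. arXiv:cs/0205036
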